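# A Short Proof of the Block Abstraction Theorem for Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal abstraction relates two models of one system at different resolutions. For linear models and a linear abstraction function, the Block Abstraction theorem of Massidda, Magliacane and Bacciu characterizes this relation by an ordering of blocks of concrete variables and a family of coefficient equations. Its proof rests on an analysis of concrete paths, a recursive formula for a block inverse, and three inductions. We give a proof that needs none of these. An intervention frees the residuals of the equations it replaces, and the exogenous abstraction function maps concrete residuals to abstract ones. Abstraction therefore amounts to a condition on the zero entries of two matrices, and one scalar identity makes this condition equivalent to the coefficient equations. The ordering follows from observational consistency and the standing assumptions.

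## 1 Introduction

An abstract causal model summarizes a concrete one when each intervention on the summary can be carried out at the concrete level with matching results (Rubenstein et al., 2017; Beckers and Halpern, 2019). This requirement ranges over infinitely many interventions, so it is useful to replace it with a finite test on the parameters.

Massidda et al. (2024, Theorem 3) give such a test for linear Structural Causal Models (SCMs). They first relate abstract edges to concrete paths and use these paths to describe and order blocks of concrete variables. They then expand the inverse of a block triangular matrix by induction, and prove each implication by a further induction. Fan and Zhang (2026) show that the sufficiency claim requires care about the allowed interventions, and recover it for interventions on complete relevant sets.

In this paper, we prove both directions from the definitions, by comparing the equations of the two models instead of their solutions. Our contributions are the following:

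1. We determine exactly when a concrete intervention implements an abstract one (Lemma 1). This yields a criterion for abstraction that needs neither faithfulness nor causal sufficiency (Lemma 2).
2. We order the blocks without using any intervention (Lemma 3), and obtain both directions of the theorem from one identity (Theorem 1).
3. We show that our reading of the statement loses nothing: where the original wording admits a more literal reading, that reading is false (Section 4).

Appendices A.1–A.4 contain the whole proof of the theorem. It uses no earlier result on causal abstraction.

## 2 Background

We write values as row vectors, let every variable range over $\mathbb R$, and identify variables with their indices. The concrete SCM $\mathcal L$ on $X_1,\dots,X_d$ and the abstract SCM $\mathcal H$ on $Y_1,\dots,Y_b$ are

$$x=xW+e,\qquad y=yM+u,$$

where $W$ and $M$ are weighted adjacency matrices of directed acyclic graphs. Their solutions are $\mathcal L(e)=eF$ and $\mathcal H(u)=uG$, with $F=(I-W)^{-1}$ and $G=(I-M)^{-1}$. Each variable counts as its own ancestor. Since $F=\sum_{n\ge0}W^n$, its diagonal entries are $1$, and $f_{kl}\ne0$ only if $X_k$ is an ancestor of $X_l$. The same holds for $G$.

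A hard intervention $V\gets v$ replaces the equations indexed by $V$ with constants. Hence

$$x=\mathcal L^{V\gets v}(e)\iff x_V=v\ \text{ and }\ x(I-W)-e\ \text{ vanishes outside }V,\tag{1}$$

and likewise for $\mathcal H$. We call $x(I-W)-e$ the *residual*.

The abstraction function is $\tau(x)=xT$, where $T\in\mathbb R^{d\times b}$ has rank $b$. The *relevant set* of $Y_j$ is $R_j=\{k:t_{kj}\neq0\}$, and we write $R_J=\bigcup_{j\in J}R_j$. Given an exogenous abstraction function $\gamma:\mathbb R^d\to\mathbb R^b$, we say that $V\gets v$ *implements* the abstract intervention $J\gets c$ if

$$\mathcal L^{V\gets v}(e)\,T=\mathcal H^{J\gets c}(\gamma(e))\quad\text{for all }e.$$

**Definition 1 ($T$-Abstraction).** $\mathcal H$ is a $T$-abstraction of $\mathcal L$ if, for some surjective $\gamma$, the empty intervention implements the empty intervention and every abstract hard intervention has an implementation.

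This is the formulation of Massidda et al. (2026), with observational consistency made explicit and $\gamma$ not assumed linear. The proof of Massidda et al. (2024) checks all interventions on unions of relevant sets. Lemma 2 shows that the two requirements are equivalent.

## 3 Theory of Abstraction through Residuals

We first express abstraction as a condition on supports (Section 3.1). We then order the concrete blocks (Section 3.2) and pass from supports to coefficients (Section 3.3).

### 3.1 Support Characterization of $T$-Abstraction

Observational consistency reads $eFT=\gamma(e)G$. The only candidate for $\gamma$ is therefore $\gamma(e)=eS$ with $S=FTG^{-1}$, and we use it from now on. It is surjective because $S$ has rank $b$. Whether or not $\mathcal H$ abstracts $\mathcal L$, this matrix satisfies

$$FT=SG,\qquad (I-W)S=T(I-M).\tag{2}$$

**Definition 2 (Concrete Block).** The block of $Y_j$ is $\Pi_j=\{k:s_{kj}\ne0\}$.

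The blocks and the first identity in (2) come from Massidda et al. (2024). Our proof relies on the second identity, which says that $S$ carries concrete residuals to abstract residuals. An intervention makes the residual of each target arbitrary. It can therefore touch a block only if the matching abstract equation is also replaced.

**Lemma 1 (Implementation).** *The intervention $V\gets v$ implements $J\gets c$ if and only if*

1. *$(xT)_J=c$ whenever $x_V=v$, and*
2. *$V\cap\Pi_j=\emptyset$ for every $j\notin J$.*

*Proof.* See Appendix A.1.

**Lemma 2 (Support Criterion).** *The following are equivalent.*

- *(a) $\mathcal H$ is a $T$-abstraction of $\mathcal L$.*
- *(b) $R_i\cap\Pi_j=\emptyset$ whenever $i\ne j$.*
- *(c) For all $J$ and all $x\in\mathbb R^d$, the intervention $R_J\gets x_{R_J}$ implements $J\gets(xT)_J$.*

*Proof.* See Appendix A.2.

### 3.2 Ordering of Concrete Blocks

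Massidda et al. (2024) assume throughout that there is no hidden confounding, and that paths cancel neither in the models nor in $\tau\circ\mathcal L$. We use only the following parts of these assumptions.

**Assumption 1 (No Cancellation).** If $X_k$ is an ancestor of a variable in $R_j$, then its total effect $(FT)_{kj}$ on $Y_j$ is nonzero.

**Assumption 2 (Abstract Causal Sufficiency).** No concrete noise term is a common cause of two abstract noise terms $U_j=\sum_k s_{kj}E_k$. Equivalently, the blocks are disjoint.

Under Assumption 2, each row of $FT=SG$ is a multiple of a row of $G$. This transfers ancestry from the concrete graph to the abstract one. For sets of variables, $A\prec B$ means that every element of $A$ precedes every element of $B$.

**Lemma 3 (Block Ordering).** *Under Assumptions 1 and 2, for every topological ordering $\prec_{\mathcal H}$ of $\mathcal H$ there is a topological ordering $\prec_{\mathcal L}$ of $\mathcal L$ such that*

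$$Y_i\prec_{\mathcal H}Y_j\iff\Pi_i\prec_{\mathcal L}\Pi_j\quad\text{for all }i,j.\tag{3}$$

*The variables outside the blocks can be placed last.*

*Proof.* See Appendix A.3.

### 3.3 Coefficient Characterization of $T$-Abstraction

Let $W_{ij}$ be the submatrix of $W$ with rows $\Pi_i$ and columns $\Pi_j$. Let $\mathbf s_j$ and $\mathbf t_j$ be the $j$-th columns of $S$ and $T$, restricted to $\Pi_j$.

**Theorem 1 (Block Abstraction; Massidda et al., 2024, Theorem 3).** *Under Assumptions 1 and 2, $\mathcal H$ is a $T$-abstraction of $\mathcal L$ if and only if every topological ordering of $\mathcal H$ admits a topological ordering of $\mathcal L$ satisfying (3), and*

$$W_{ij}\mathbf s_j=m_{ij}\mathbf t_i\quad\text{for all }i\ne j.\tag{4}$$

*The "if" direction needs neither assumption.*

*Proof.* See Appendix A.4.

The theorem does not presuppose that $T$ is block diagonal. That form, and the original formula for $\mathbf s_j$, are consequences. One can also prescribe the blocks in advance, as is done when sampling concrete models.

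**Corollary 1 (Block Form).**

1. *Under Assumptions 1 and 2, every $T$-abstraction has $R_j\subseteq\Pi_j$ and $\mathbf s_j=(I-W_{jj})^{-1}\mathbf t_j$. In particular, the relevant sets are disjoint.*
2. *Conversely, let $B_j\supseteq R_j$ be disjoint sets whose union receives no edge from outside. Define $W_{ij}$ and $\mathbf t_j$ from these sets, and put $\mathbf s_j=(I-W_{jj})^{-1}\mathbf t_j$. If (4) holds, then $\mathcal H$ is a $T$-abstraction of $\mathcal L$ and $\Pi_j\subseteq B_j$.*

*Proof.* See Appendix A.5.

## 4 Scope of the Statement

This section compares Theorem 1 with the original wording. Nothing in it is needed for the proof.

**Distinct blocks.** Equation (4) is printed for all pairs, but the original proof treats distinct blocks, as we do. For $i=j$ it would force $\mathbf s_j=\mathbf t_j$, which fails in Example 5 of Massidda et al. (2024).

**Allowed interventions.** The original definition uses the partial map $\omega$ that sends $V\gets v$ to $J\gets c$ when $\tau$ maps $\{x:x_V=v\}$ onto $\{y:y_J=c\}$. For disjoint relevant sets, the pairs in Lemma 2(c) are related by $\omega$. Theorem 1 thus gives consistency on every intervention treated in the original proof.

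One could instead require *full-domain consistency*: $\omega$ is onto, and every intervention in its domain implements its image. This implies Definition 1, so our necessity proof still applies. Sufficiency is then false, as Fan and Zhang (2026) observed. For $W=0$, $M=0$ and $Y=X_1+X_2$, the intervention $X_1\gets0$ changes $Y$, although its image is empty. Lemma 1 gives the exact statement for this reading too.

**Corollary 2 (Full Domain).** *Under Assumptions 1 and 2, full-domain consistency holds if and only if the conditions of Theorem 1 hold and every block is a singleton.*

*Proof.* See Appendix A.6.

**Causal sufficiency.** Assumption 2 reads causal sufficiency as the absence of hidden common causes, which is how the original paper defines and uses it. For non-Gaussian noise, it also follows from independence of the noise terms at each level. Indeed, the Darmois–Skitovich theorem states that if $E_1,\dots,E_d$ are independent and $\sum_k\alpha_kE_k$ is independent of $\sum_k\beta_kE_k$, then every $E_k$ with $\alpha_k\beta_k\neq0$ is Gaussian, possibly degenerate (Darmois, 1953; Skitovich, 1953). For Gaussian noise, replacing Assumption 2 with independence would make the theorem false.

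**Example 1 (Gaussian Overlap).** Take the forks $X_3\gets X_1\to X_5$ and $X_4\gets X_2\to X_6$, with unit weights and independent standard Gaussian noise. Let $Y_1=X_3+X_4$, $Y_2=X_5-X_6$ and $M=0$. No directed paths cancel, and

$$U_1=E_1+E_2+E_3+E_4,\qquad U_2=E_1-E_2+E_5-E_6$$

are independent. Lemma 2 shows that this is a $T$-abstraction. Its blocks overlap, so (3) fails.

**Cancelling paths.** Assumption 1 concerns only total effects in the unintervened model. The original route also needs effects to survive under interventions, since it shows that an edge between distinct relevant sets forces an abstract edge. Our proof covers models where that step fails.

**Example 2 (Cancelled Direct Effect).** Let

$$X_1=E_1,\quad X_2=X_1+E_2,\quad X_3=X_1+X_2+E_3,\quad X_4=-X_1+E_4,$$

and $\tau(x)=(x_1,x_2,x_3+x_4)$. The chain $Y_1\to Y_2\to Y_3$ with unit weights is a $T$-abstraction with blocks $\{1\},\{2\},\{3,4\}$, and both assumptions hold. The edge $X_1\to X_3$ has no counterpart $Y_1\to Y_3$.

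## 5 Related Works

The theorem, the notions of relevant set and block, and the formulas for $S$ and $\mathbf s_j$ are due to Massidda et al. (2024). Their proof draws on their Lemmas 1–6, Corollary 4 and Theorem 2, followed by the three inductions of their Appendices B.14–B.15. Our Lemma 3 recovers their Theorem 2, and our Corollary 1 recovers their Lemmas 1 and 6. We neither use nor reprove their results on connectivity.

Fan and Zhang (2026) give the closest later treatment. According to their Section 4.1, their Appendix F recovers sufficiency on complete relevant sets, together with an equivalence for ordered blocks and a specified exogenous map. We could not consult that appendix in full, so the block computation behind Corollary 1(2) may also appear there. Theorem 1 derives the ordering and the exogenous map instead of taking them as given. Their Proposition 4.1 already shows that full-domain consistency forces singleton relevant sets, which Corollary 2 extends to blocks in the linear case. Massidda et al. (2026, Proposition 9) relate independent abstract noise to disjoint blocks under an added assumption that excludes cancellation among exogenous terms.

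Viewing an intervention as the deletion of equations is standard (Pearl, 2009). Massidda et al. (2023) compare two models at the level of their mechanisms to define soft abstraction, and Kekić et al. (2023) study linear reductions under interventions that shift the noise. Lemma 1 is close in spirit to both, since it treats a hard intervention as an arbitrary shift of the targeted equations.

## 6 Conclusion

Linear abstraction holds exactly when no variable relevant to one abstract variable contributes noise to another. For disjoint blocks, the coefficient equations restate this condition through $(I-W)S=T(I-M)$. The absence of cancellation enters the theorem only to order the blocks. Since Lemma 2 allows overlapping blocks, it may also be useful for abstract models with hidden confounding.

## Appendix A: Proofs

### A.1 Lemma 1 (Implementation)

By (1), the pairs $(e,x)$ with $x=\mathcal L^{V\gets v}(e)$ are obtained as follows: choose any $x$ with $x_V=v$, choose any $\delta$ vanishing outside $V$, and set $e=x(I-W)-\delta$. By (2), the abstract residual of such a pair is

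$$xT(I-M)-eS=\big(x(I-W)-e\big)S=\delta S.$$

So, by (1) for $\mathcal H$, we have $xT=\mathcal H^{J\gets c}(eS)$ exactly when $(xT)_J=c$ and $\delta S$ vanishes outside $J$. The first requirement, for all such $x$, is condition 1. The second, for all such $\delta$, says that $s_{kj}=0$ for $k\in V$ and $j\notin J$, which is condition 2. ∎

### A.2 Lemma 2 (Support Criterion)

(a) ⇒ (b). Let $V\gets v$ implement $Y_i\gets0$. By Lemma 1, $(xT)_i$ does not depend on the coordinates outside $V$, so $R_i\subseteq V$. By the same lemma, $V$ misses $\Pi_j$ for every $j\neq i$.

(b) ⇒ (c). The coordinates in $R_J$ determine $(xT)_J$, and $R_J$ misses $\Pi_j$ for $j\notin J$. Apply Lemma 1.

(c) ⇒ (a). The case $J=\emptyset$ is observational consistency. Since $\tau$ is surjective, every abstract intervention has the form $J\gets(xT)_J$. ∎

### A.3 Lemma 3 (Block Ordering)

The blocks are nonempty because $S$ has rank $b$. They are disjoint, so $FT=SG$ gives

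$$(FT)_{kj}=\begin{cases}s_{ki}\,g_{ij}&\text{if }k\in\Pi_i,\\0&\text{if }k\text{ lies in no block.}\end{cases}\tag{5}$$

Take an edge $X_k\to X_l$ with $l\in\Pi_j$. Then $(FT)_{lj}=s_{lj}\ne0$, so $X_l$ is an ancestor of a variable in $R_j$, and hence so is $X_k$. Assumption 1 gives $(FT)_{kj}\ne0$. By (5), $k$ lies in a block $\Pi_i$ with $g_{ij}\neq0$, so $i=j$ or $Y_i\prec_{\mathcal H}Y_j$.

Now list the blocks in the order $\prec_{\mathcal H}$, followed by the remaining variables, and sort each group topologically. Every edge points forward, and (3) holds. ∎

### A.4 Theorem 1 (Block Abstraction)

In both directions the blocks are disjoint, by Assumption 2 or by (3). For $k\in\Pi_i$ and $j\neq i$ we thus have $s_{kj}=0$, and entry $(k,j)$ of $(I-W)S=T(I-M)$ rearranges to

$$\big(m_{ij}\mathbf t_i-W_{ij}\mathbf s_j\big)_k=t_{kj}-\sum_{h\ne i}t_{kh}\,m_{hj}.\tag{6}$$

By Lemma 2, $\mathcal H$ is a $T$-abstraction exactly when $t_{kh}=0$ for all $i$, all $k\in\Pi_i$ and all $h\ne i$.

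*Necessary condition.* If these entries vanish, so does the right side of (6), which gives (4). Lemma 3 gives (3).

*Sufficient condition.* Suppose that some $k\in\Pi_i$ has $t_{kj}\neq0$ for an index $j\neq i$. Take the first such $j$ in a topological ordering of $\mathcal H$. Since $m_{hj}\ne0$ only if $h$ precedes $j$, the sum in (6) is zero. The right side is then $t_{kj}\ne0$, contradicting (4). ∎

### A.5 Corollary 1 (Block Form)

*Part 1.* If $k\in R_j$, then $(FT)_{kj}\neq0$ by Assumption 1. So $k$ lies in a block by (5), and this block is $\Pi_j$ by Lemma 2. On the rows $\Pi_j$, only column $j$ of $T$ is nonzero, and $m_{jj}=0$. On these rows, column $j$ of $(I-W)S=T(I-M)$ therefore reads $(I-W_{jj})\mathbf s_j=\mathbf t_j$.

*Part 2.* Let $Z$ be the matrix whose $j$-th column is $\mathbf s_j$ on $B_j$ and zero elsewhere. Compare the $j$-th columns of $(I-W)Z$ and $T(I-M)$:

| Rows | $(I-W)Z$ | $T(I-M)$ |
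|---|---|---|
| $B_j$ | $(I-W_{jj})\mathbf s_j$ | $\mathbf t_j$ |
| $B_i$, $i\neq j$ | $-W_{ij}\mathbf s_j$ | $-m_{ij}\mathbf t_i$ |
| all others | $0$ | $0$ |

They agree, so $Z=FT(I-M)=S$. Hence $\Pi_j\subseteq B_j$, which misses $R_i\subseteq B_i$ for $i\ne j$. Apply Lemma 2. ∎

### A.6 Corollary 2 (Full Domain)

Either side makes $\mathcal H$ a $T$-abstraction, so $\emptyset\neq R_j\subseteq\Pi_j$ for all $j$.

If $\Pi_j$ has at least two elements, choose $k\in\Pi_j$ with $R_j\ne\{k\}$. Fixing $X_k$ leaves a free variable in each of the disjoint relevant sets, so $\omega(X_k\gets0)$ is the empty intervention. This pair violates condition 2 of Lemma 1.

If instead $\Pi_j=R_j=\{k_j\}$ for every $j$, then $\omega(V\gets v)$ sets $Y_j$ to $t_{k_jj}v_{k_j}$ for exactly those $j$ with $k_j\in V$. Thus $\omega$ is onto, and both conditions of Lemma 1 always hold. ∎
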